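# The price of on-line smoothing for $k$-means change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a change-point in a sequence of high-dimensional Gaussian signals, when each signal is first transformed on its own and $k$-means is then run on the transformed data. For jumps below the noise level of one signal, we prove that every such on-line smoother has a hidden bandwidth which limits its accuracy. Consequently, up to logarithmic terms, it does no better than an explicit linear filter. The transformation only needs to be measurable, so the result covers every kernel version of $k$-means.

We then consider means with an unknown Sobolev regularity and compute the loss of the best on-line smoother. It is the cube root of the ratio between the two extreme optimal dimensions, and it saturates at the fourth root of the larger one. An off-line choice of the dimension loses only a constant.

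## 1 Introduction

### 1.1 Smoothing before clustering

High-dimensional signals are usually clustered in two stages: they are smoothed, and the smoothed signals are given to an algorithm such as $k$-means. The smoothing is *on-line* if it treats each signal without looking at the others, and *off-line* if it uses the whole sample.

Fischer and Picard (2018, 2020) study this scheme for two Gaussian classes separated by a change-point. Let $\rho=n\Delta^2/\sigma^2$, where $n$ is the number of signals, $\Delta$ the size of the jump and $\sigma$ the noise level. On $T$ coordinates, $k$-means attains, up to a logarithm, the minimax rate $1/\rho+T/\rho^2$ of Korostelev and Lepski (2008). For means of Sobolev regularity $s$, a well-chosen dimension $T_s$ gives the fast rate $1/\rho$ as soon as $\rho\ge T_s$. When $s$ is unknown, they select the dimension off-line by Lepski's method.

They also remark that a smoother tuned to estimate a single signal keeps too few coordinates, and they conclude in favour of off-line smoothing. However, an on-line smoother does not have to estimate its signal. It may depend on $n$, be nonlinear, or map the signal into a much larger space. The projection on $T_s$ coordinates is itself on-line, and it is optimal when $s$ is known. We therefore ask for the *best* on-line smoother:

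1. Can a nonlinear on-line smoother do better than a linear one?
2. Can one on-line smoother give the fast rate for several regularities?
3. If not, what is the smallest possible loss, and which smoother achieves it?

Running $k$-means after an arbitrary feature map is the kernel change-point method of Harchaoui and Cappé (2007) and Arlot, Celisse and Harchaoui (2019). Garreau and Arlot (2018) bound its error from above for a given kernel. For functional data, Aue, Rice and Sönmez (2018) date breaks without dimension reduction, and Kirch, Ranošová and Wendler (2026) propose weighted statistics for testing.

The closest negative results that we know concern tests. Balasubramanian, Li and Yuan (2021) and Hagrass, Sriperumbudur and Li (2024) show that the test based on a given bounded kernel is suboptimal over smoothness classes attached to that kernel. Here the classes are fixed, the kernel is free, and the loss is the localization error. We are not aware of an earlier lower bound, valid for all kernels, that exceeds the minimax localization rate.

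### 1.2 Main results and organization of the paper

Section 2 presents the model and our main result, Theorem 1. For $T$ and $\rho$ polynomially smaller than $n$, every on-line smoother has a number $U$ such that its worst error on jumps carried by the first $T$ coordinates is at least of order
$$1\wedge\left(\frac{1\vee\sqrt{T/U}}{\rho}+\frac{T\vee U}{\rho^2}\right).$$
One linear filter attains this rate for all these $(T,\rho)$, up to logarithmic terms. This answers the first question.

Section 3 answers the other two. If the regularity lies in $[s_1,s_2]$, the best on-line smoother loses the factor
$$(T_{s_1}/T_{s_2})^{1/3}\wedge T_{s_1}^{1/4},$$
up to an iterated logarithm in the saturated regime. An off-line procedure loses a constant.

Section 4 contains the proofs, and Section 5 collects the inequalities that they use.

## 2 Change-point model – On-line smoothers

### 2.1 The model

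We observe $Y_i=\theta_i+\eta_i\in\mathbb R^d$ for $1\le i\le n$, where the $\eta_i$ are i.i.d. $\mathcal N(0,\sigma^2I_d)$. The mean $\theta_i$ equals $\theta^-$ for $i\le n\tau$ and $\theta^+$ for $i>n\tau$, and $n\tau$ is an integer. We write $\delta=\theta^+-\theta^-$ and $\Delta=\|\delta\|$. The canonical basis of $\mathbb R^d$ is $(e_j)$.

**Condition [Edge-out].** We always assume that $\varepsilon\le\tau\le1-\varepsilon$, for a fixed $\varepsilon\in(0,1/4]$.

**Condition on the means $[\mathcal P(T,\rho)]$.** The class $\mathcal P(T,\rho)$ consists of the parameters $(\tau,\theta^-,\theta^+)$ such that
$$\theta_j^\pm=0\ \text{ for } j>T,\qquad \|\theta^\pm\|^2\le\frac{2\sigma^2\rho}{n},\qquad \Delta^2\ge\frac{\sigma^2\rho}{n}.$$

### 2.2 On-line estimation of $\tau$

An *on-line smoother* is a measurable map $\Phi$ from $\mathbb R^d$ to a separable Hilbert space. It may depend on $n$, $d$, $\sigma$ and any other known quantity. Randomized smoothers are included, since a coordinate of pure noise can be appended to each signal.

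Splitting $\Phi(Y_1),\dots,\Phi(Y_n)$ after index $k$ so as to minimize the within-class sum of squares amounts to maximizing
$$Q(k)=\frac{\|S_k\|^2}{\pi_k},\qquad S_k=\sum_{i=1}^n\Big(\mathbf 1_{\{i\le k\}}-\frac kn\Big)\Phi(Y_i),\qquad \pi_k=\frac kn\Big(1-\frac kn\Big).$$
Let $\hat k$ be the smallest maximizer of $Q$ on $\{2,\dots,n-2\}$. We set $\hat\tau_\Phi=\hat k/n$ and
$$\mathcal R(\Phi;T,\rho)=\sup_{\mathcal P(T,\rho)}E|\hat\tau_\Phi-\tau|.$$

The *linear filter* with weights $w_j\ge0$ is $\Phi_w(y)=(\sqrt{w_j}\,y_j)_{j\le d}$. The following upper bound uses classical arguments.

**Proposition 1.** *Let*
$$\psi=\frac{\sigma^2}{n}\cdot\frac{\sum_jw_j^2(\delta_j^2+\sigma^2/n)}{\big(\sum_jw_j\delta_j^2\big)^2}.$$
*There are positive constants $c,C,n_0$, depending only on $\varepsilon$, such that for $n\ge n_0$,*
$$E|\hat\tau_{\Phi_w}-\tau|\le C\psi\qquad\text{whenever }\psi\le c(\ln\ln n)^{-2}.$$
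*In particular, $E|\hat\tau_{\Phi_w}-\tau|\le C\psi(\ln\ln n)^2$ in all cases.*

### 2.3 The hidden bandwidth

For $U\ge1$, define
$$\Psi_U(T,\rho)=\frac{1\vee\sqrt{T/U}}{\rho}+\frac{T\vee U}{\rho^2}.$$
We fix $\kappa\in(0,1)$ and consider the range
$$1\le T\le d\wedge n^{1-\kappa},\qquad 1\le\rho\le n^{1-\kappa}.\tag{1}$$

**Theorem 1.** *There are positive constants $c,n_0$, depending only on $\kappa$, with the following property. For $n\ge n_0$ and every on-line smoother $\Phi$, there is $U\in[1,n^{1-\kappa}]$ such that, for all $(T,\rho)$ satisfying (1),*
$$\sup_{\mathcal P(T,\rho)}P\Big(|\hat\tau_\Phi-\tau|\ge c\big(1\wedge\Psi_U(T,\rho)\big)\Big)\ge c.$$

**Corollary 1.** *Let $\Phi$ and $U$ be as above, and let $w_j=(1\wedge U/j)^{1/2}\mathbf 1_{\{j\le n\}}$. For $n$ large enough and all $(T,\rho)$ satisfying (1),*
$$\mathcal R(\Phi_w;T,\rho)\le C(\kappa,\varepsilon)\,\ln n\,(\ln\ln n)^2\;\mathcal R(\Phi;T,\rho).$$

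**Remark 1.**

1. For a linear filter, the factor $\sqrt{T/U}$ can be read from $\psi$. Take $w_1=1$ and $U=\sum_jw_j^2<T$. Some $j\le T$ has $w_j\le\sqrt{U/T}$. If $b^2=\sigma^2\rho/n$, the jump $be_j+b\sqrt{w_j}\,e_1$ gives $\psi\ge1/(4\rho w_j)$. Its small first coordinate only doubles the signal in the criterion, but it amplifies the noise. Theorem 1 says that no nonlinearity removes this effect.

2. The proof only uses means with at most two nonzero coordinates. Hence, in the range (1), thresholding each signal cannot exploit the sparsity of the jump. Off-line methods can (Wang and Samworth, 2018).

3. The bound on $\rho$ in (1) says that the jump is below the noise level of one signal. We make no claim outside (1). For $\rho>n$, the fast rate is already smaller than the mesh $1/n$.

4. If the search for $\hat k$ is restricted to $[\varepsilon n,(1-\varepsilon)n]$, all our statements hold with the same proofs, and every factor or condition involving $\ln\ln n$ disappears.

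## 3 Adaptation to the regularity

As in Fischer and Picard (2018), let
$$\Theta(s,L)=\Big\{\theta\in\mathbb R^d:\ \sup_{m\ge1}m^{2s}\sum_{j\ge m}\theta_j^2\le L^2\Big\},\qquad T_s=\Big(\frac{8L^2n}{\sigma^2}\Big)^{\frac1{1+2s}}.$$
Let $\mathcal C_s$ be the set of parameters with $\theta^\pm\in\Theta(s,L)$ and $n\Delta^2/\sigma^2\ge T_s$. The loss of an estimator with respect to the fast rate is
$$\mathcal L_s(\hat\tau)=\sup_{\mathcal C_s}\frac{n\Delta^2}{\sigma^2}\,E|\hat\tau-\tau|.$$
We fix $0<s_1<s_2$ and assume that
$$n^\kappa\le T_{s_2},\qquad T_{s_1}\le d\wedge n^{1-\kappa}.\tag{2}$$
If $\sigma$ and $L$ are fixed and $d\ge T_{s_1}$, this holds for a suitable $\kappa$ and all large $n$. In this section, $c$, $C$ and $n_0$ depend only on $\kappa$, $\varepsilon$ and $s_1$.

### 3.1 On-line smoothing

**Theorem 2.** *Assume (2) and $n\ge n_0$. Set*
$$T_*=T_{s_2}\vee T_{s_1}^{1/4},\qquad K=\Big(\frac{T_{s_1}}{T_*}\Big)^{1/3}=\Big(\frac{T_{s_1}}{T_{s_2}}\Big)^{1/3}\wedge T_{s_1}^{1/4}.$$

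*(i) Every on-line smoother satisfies $\mathcal L_{s_1}(\hat\tau_\Phi)\vee\mathcal L_{s_2}(\hat\tau_\Phi)\ge cK$.*

*(ii) The filter $w_j=(1\wedge T_*/j)^{1/3}\mathbf 1_{\{j\le T_{s_1}\}}$ satisfies*
$$\sup_{s_1\le s\le s_2}\mathcal L_s(\hat\tau_{\Phi_w})\le\begin{cases}CK&\text{if }T_{s_2}\ge T_{s_1}^{1/4}\ln n,\\ CK(\ln\ln n)^2&\text{otherwise.}\end{cases}$$

**Remark 2.**

1. For fixed $\sigma$ and $L$, the price $K$ has order $n^\gamma$, where
$$\gamma=\frac13\Big(\frac1{1+2s_1}-\frac1{1+2s_2}\Big)\wedge\frac1{4(1+2s_1)}.$$
For example, $s_1=1/2$ and $s_2=2$ give $n^{1/10}$. The exponent stops growing at $s_2=4s_1+3/2$.

2. Two regularities are enough to force the whole loss, as in the constrained risk inequality of Brown and Low (1996). Here, though, the loss is due to the form of the procedure and not to a lack of information in the data. The next result shows this.

### 3.2 Off-line smoothing

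The following is a routine variant of Theorem 2 of Fischer and Picard (2018). We include it to compare the two kinds of smoothing on the same classes and for the same loss. It uses the value of $\varepsilon$.

With $k_0=\lfloor n/2\rfloor$, define the surrogate vector
$$Z=(n\pi_{k_0}\sigma^2)^{-1/2}\sum_{i\le k_0}(\bar Y-Y_i).$$
Let $\hat T$ be the largest power of two $T$ such that $\sum_{j\le T\wedge d}(Z_j^2-1)\ge\varepsilon^2T/16$, with $\hat T=1$ if there is none. Let $\hat\tau(T)$ be the $k$-means estimator on the first $T\wedge d$ coordinates.

**Proposition 2.** *Under (2), for $n\ge n_0$, we have $\sup_{s_1\le s\le s_2}\mathcal L_s(\hat\tau(\hat T))\le C$.*

## 4 Proofs

By scaling, we take $\sigma=1$. We always assume that $n$ is large enough. The labels (A1)–(A3) and Lemma 4 refer to Section 5.

### 4.1 Proof of Proposition 1

Let $W=\operatorname{diag}(w_j)$ and $\mu=\sqrt{n\tau(1-\tau)}\,\delta$. Set $A=\langle\mu,W\mu\rangle$ and $V=\|W\mu\|^2+\sum_jw_j^2$, so that $V/A^2\le C\psi$.

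We have $Q(k)=n\langle Z_k,WZ_k\rangle$, where $Z_k=(n\pi_k)^{-1/2}\sum_{i\le k}(\bar Y-Y_i)$. We use the classical Ornstein–Uhlenbeck representation (see Csörgő and Horváth, 1997). Comparing means and covariances shows that $(Z_k)$ has the law of
$$\big(e^{-|x_k|}\mu+G(x_k)\big),\qquad x_k=\tfrac12\ln\frac{k(1-\tau)}{(n-k)\tau},\tag{3}$$
where the coordinates of $G$ are independent centered Gaussian processes with covariance $e^{-|x-x'|}$.

Thus $\hat x=x_{\hat k}$ maximizes $Ae^{-2|x|}+g(x)$ over the points $x_k$, where
$$g(x)=2e^{-|x|}g_1(x)+g_2(x),\qquad g_1=\langle W\mu,G\rangle,\qquad g_2=\langle G,WG\rangle-\operatorname{tr}W.$$
In particular, $g(\hat x)-g(0)\ge cA(1\wedge|\hat x|)$.

The processes $e^xg_1(x)$ and $e^{2x}g_2(x)$ are martingales. For $y\le1$, their increments over $[0,y]$ have variance at most $CyV$. Doob's inequality, (A1), and the stationarity and reversibility of $G$ give, for $p\ge2$, $y\le1$ and any interval $I$ of length one,
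$$\Big\|\sup_{|x|\le y}|g(x)-g(0)|\Big\|_p\le Cp\sqrt{yV},\qquad\Big\|\sup_{x\in I}|g(x)-g(0)|\Big\|_p\le Cp\sqrt V.$$

The first bound, with $p=4$, gives $P(y/2<|\hat x|\le y)\le C(\psi/y)^2$. The points $x_k$ are covered by $C\ln n$ unit intervals. The second bound, with $p$ of order $\psi^{-1/2}$, therefore gives
$$P(|\hat x|>1)\le C\ln n\;e^{-c/\sqrt\psi},$$
which is at most $C\psi$ under the condition on $\psi$. Since $|\hat\tau-\tau|\le1\wedge|\hat x|$, summing over dyadic $y$ proves the first claim. The second follows because $|\hat\tau-\tau|\le1$. ∎

### 4.2 Proof of Theorem 1

Since $\Phi(Y_i)$ need not have any moment, we cannot work with its mean and variance. Instead, we obtain each signal by tossing a biased coin between two candidates whose law does not depend on the parameter. Given the candidates, the criterion is a polynomial in the coins.

This device is related to the symmetrization of $U$-statistics (de la Peña and Giné, 1999), and to the maps from coins to Gaussian variables of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

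From now on, $c$ and $C$ depend only on $\kappa$, and $o(1)$ is uniform in everything but $\kappa$. The number $\alpha\in(0,1/4]$ will be chosen small, depending only on $\kappa$. The constants $C$ do not depend on $\alpha$.

#### Notation and preliminary facts

We say that $\theta$ is *located within* $m$ if $P(|\hat k-n\tau|>m)\le\alpha$ for every $\tau\in[1/4,3/4]$ and for both $(\theta^-,\theta^+)=(0,\theta)$ and $(\theta,0)$.

We call $\theta$ *small* if $\|\theta\|^2\le2n^{-\kappa}$ and $\theta$ has at most two nonzero coordinates, with indices at most $n$. For small $\theta$ with $\|\theta\|^2\ge1/n$,
$$\theta\text{ located within }m\quad\Longrightarrow\quad m\ge\frac1{10\|\theta\|^2}.\tag{4}$$
Indeed, two change-points at distance $h=\lfloor1/(4\|\theta\|^2)\rfloor$ give laws at total variation distance at most $1/4$, by Pinsker's inequality. This forces $2m\ge h$.

The *pool* is a family $(X_i^+,X_i^-)_{i\le n}$ of $2n$ independent $\mathcal N(0,I_d)$ vectors. With $f_\theta(x)=\exp(\langle\theta,x\rangle-\|\theta\|^2/2)$, set
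$$\beta_i^\theta=f_\theta(X_i^+)-f_\theta(X_i^-),\qquad V_i=\tfrac12\big(\Phi(X_i^+)-\Phi(X_i^-)\big),\qquad\Gamma_{ij}=\langle V_i,V_j\rangle\mathbf 1_{\{i\ne j\}}.$$
We will use the elementary bound $\|f_\theta(X_1^+)-1\|_p\le C_p\|\theta\|$, valid for $\|\theta\|\le1$.

For $l\le n/4$, the *window* of length $l$ is $B=\{k_0+1,\dots,k_0+l\}$, where $k_0=\lfloor n/2\rfloor$. We write
$$\langle u,v\rangle_B=\sum_{i\in B}u_iv_i,\qquad\|u\|_B^2=\langle u,u\rangle_B,\qquad N_B^2=\sum_{i\in B}\sum_{j=1}^n\Gamma_{ij}^2.$$

Let $\Omega_0$ be the event that, for every $j\le d\wedge n$,

- $|X_{ij}^\pm|\le\ln n$ for all $i$, and
- $\sum_{i\in B}(X_{ij}^+-X_{ij}^-)^2\le4l$ for all windows of length $l\ge n^{\kappa/2}$.

Gaussian and chi-square tail bounds give $P(\Omega_0)=1-o(1)$. On $\Omega_0$, every small $\theta$ satisfies $f_\theta(X_i^\pm)\le2$, hence $|\beta_i^\theta|\le2|\langle\theta,X_i^+-X_i^-\rangle|$. Therefore, for $l\ge n^{\kappa/2}$,
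$$\|\beta^\theta\|_\infty\le C\|\theta\|\ln n,\qquad\|\beta^\theta\|_B\le C\|\theta\|\sqrt l.\tag{5}$$

#### Three lemmas

The first lemma turns the accuracy of $\hat k$ into an inequality on the matrix $\Gamma$, which does not depend on $\theta$.

**Lemma 1.** *There is an absolute constant $\zeta\in(0,1/16]$ with the following property. Let $B$ be a window of length $l$. Let $\theta$ be small, with $\|\theta\|^2\ge1/n$, and located within $\zeta l$. Then, with probability at least $1-C\alpha-o(1)$, we have $N_B>0$ and*
$$\|\Gamma\beta^\theta\|_B+N_B\le C\,|\langle\beta^\theta,\Gamma\beta^\theta\rangle_B|+C\|\theta\|^2\sqrt l\,(\ln n)^2N_B.\tag{6}$$

**Lemma 2.** *Let $(T,\rho)$ satisfy (1). If $\sqrt{\rho/n}\,e_j$ is located within $m$ for every $j\le T$, then $m\ge cn(1\wedge T/\rho^2)$.*

Let $\operatorname{err}(T,\rho)$ be the smallest $r\ge0$ such that $P(|\hat\tau_\Phi-\tau|>r)\le\alpha$ throughout $\mathcal P(T,\rho)$. The last lemma expresses the conflict between low and high frequencies.

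**Lemma 3.** *There is $\lambda=\lambda(\kappa)\in(0,1/8]$ with the following property. Let $(T,\rho)$ satisfy (1), with $T\ge2$. Let $1\le\rho'\le U\le T$ and $\rho\ge\sqrt{TU}$. Then the inequalities*
$$\operatorname{err}(1,\rho')\le\lambda\zeta\Big(1\wedge\frac U{\rho'^2}\Big),\qquad\operatorname{err}(T,\rho)\le\lambda\zeta\,\frac{\sqrt{T/U}}{\rho}$$
*cannot both hold.*

#### Proof of Lemma 1

Write $\beta=\beta^\theta$. By (4), $l\ge\|\theta\|^{-2}\ge n^\kappa/2$. Hence (5) applies, and $l\ge\zeta^{-2}$ for large $n$. The constants in Steps 2 to 4 are absolute and do not depend on $\zeta$.

**Step 1: building the sample from the pool.** Given the pool, let $\xi_i$ be a random sign with mean $\tilde\beta_i=\beta_i\mathbf 1_{\{|\beta_i|\le1/2\}}$. For a bounded function $g$,
$$Eg(X_i^{\xi_i})=Eg(X_i^+)+\tfrac12E\big[\tilde\beta_i\big(g(X_i^+)-g(X_i^-)\big)\big].$$
With $\beta_i$ in place of $\tilde\beta_i$, the right-hand side equals $E[f_\theta(X_i^+)g(X_i^+)]$. So the total variation distance between the law of $X_i^{\xi_i}$ and $\mathcal N(\theta,I_d)$ is at most $E|\beta_i-\tilde\beta_i|$. This is at most $2^pE|\beta_i|^p\le n^{-2}$ for $p=p(\kappa)$ large. A fair sign gives exactly $\mathcal N(0,I_d)$.

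Give each $i\in B$ an independent uniform time $t_i\in[0,1]$, and rearrange the window by increasing times. For $t\in[0,1]$, let
$$A_t=\{1,\dots,k_0\}\cup\{i\in B:t_i\le t\},\qquad k_t=\#A_t.$$
In *experiment* $(t,-)$, the signs are independent given the pool and the times, with mean $\tilde\beta_i$ on $A_t$ and mean $0$ elsewhere. In experiment $(t,+)$, the roles of $A_t$ and its complement are exchanged.

Given the times, the rearranged sample $(X_i^{\xi_i})$ is within $1/n$, in total variation, of the model with $n\tau=k_t$ and means $(\theta,0)$ or $(0,\theta)$.

Let $\mathcal G$ be the grid of 26 equally spaced points from $1/4$ to $3/4$. By Markov's inequality, outside a set of pools of probability $52\alpha/\zeta+o(1)$, the event $\Omega_0$ holds and
$$P_{t,\pm}\big(|\hat k-k_t|>\zeta l\mid\text{pool}\big)\le\zeta\qquad\text{for all }t\in\mathcal G.\tag{7}$$
Fix such a pool. By (5), $\tilde\beta=\beta$. In Steps 2 to 4, all expectations are conditional on this pool.

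**Step 2: the increments of the criterion.** Define
$$F(t,t')=\pi_{k_t}\|S_{k_{t'}}\|^2-\pi_{k_{t'}}\|S_{k_t}\|^2=\pi_{k_t}\pi_{k_{t'}}\big(Q(k_{t'})-Q(k_t)\big),$$
$$\nu^2=\sup_{t,t'\in[0,1]}\ \max_\pm\ E_{t,\pm}F(t,t')^2<\infty.$$

For $t\ne t'$, attach one variable to each index $i$. It consists of the sign $\xi_i$ and, if $i\in B$, of the interval containing $t_i$ among the three intervals cut by $t$ and $t'$. These variables are independent.

Since $S_{k_t}=\sum_i(\mathbf 1_{A_t}(i)-k_t/n)\Phi(X_i^{\xi_i})$, the variable $F(t,t')$ is a sum of functions of at most six of them. When $t,t'\in\mathcal G$, each value of each variable has probability at least $1/200$. By (A1),
$$E_{t,\pm}|F(t,t')|\ge c\,\big(E_{t,\pm}F(t,t')^2\big)^{1/2}.$$

On each of the triangles $\{t<t'\}$ and $\{t>t'\}$, the law of each variable is affine in $(t,t')$. So $E_{t,\pm}F(t,t')^2$ is a polynomial of degree at most 12 there. Each triangle contains a $13\times13$ product of points of $\mathcal G$, and the values on this product control the polynomial on $[0,1]^2$. Therefore
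$$\sum_{t\ne t'\in\mathcal G}\sum_\pm E_{t,\pm}|F(t,t')|\ge c\nu.\tag{8}$$

**Step 3: accuracy forces a negative drift.** For $t\in\mathcal G$, let $O_t=\sup_{|t'-t|\le2\zeta}|F(t,t')|$. In experiment $(t,\pm)$, condition on $A_t$ and on all the signs.

The times larger than $t$ are then independent and uniform on $(t,1]$. For $t'>t$, the variable $F(t,t')$ is a fixed quadratic polynomial, with no constant term, in the indicators $\mathbf 1_{\{t<t_i\le t'\}}$. The same holds to the left of $t$. Apply Lemma 4 on each side, with $z=8\zeta$, and remove the conditioning. This gives
$$E_{t,\pm}O_t^2\le C\zeta\nu^2.$$

Let $\mathcal E$ be the event that $|\hat k-k_t|\le\zeta l$ and that each of $(t-2\zeta,t]$ and $(t,t+2\zeta]$ contains more than $\zeta l$ times. By (7) and Chebyshev's inequality,
$$P_{t,\pm}(\mathcal E^c)\le\zeta+\frac4{\zeta l}\le5\zeta.$$

On $\mathcal E$, we have $k_0<\hat k\le k_0+l$, and $\hat k=k_{t''}$ for some $t''$ with $|t''-t|\le2\zeta$. Now $\hat k$ maximizes $Q$, and $3/16\le\pi_k\le1/4$ for $k_0\le k\le k_0+l$. So on $\mathcal E$ we have $F(t,t')\le\frac43O_t$ for all $t'$. By the Cauchy–Schwarz inequality on $\mathcal E^c$, the positive part of $F$ satisfies
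$$E_{t,\pm}F(t,t')_+\le C\sqrt\zeta\,\nu.$$
Write $-F=|F|-2F_+$, use (8), and fix $\zeta$ small enough. We obtain
$$\Sigma:=-\sum_{t\ne t'\in\mathcal G}\sum_\pm E_{t,\pm}F(t,t')\ge c\nu.\tag{9}$$

Moreover, $\nu>0$. Otherwise $Q$ would almost surely be constant on $\{k_0,\dots,k_0+l\}$, and on $\mathcal E$ the point $\hat k$ would not be the smallest maximizer.

**Step 4: computing the drift and the noise.** Fix $t<t'$ in $\mathcal G$ and condition on the times. Put
$$I=A_t,\qquad J=A_{t'}\setminus A_t,\qquad I'=A_{t'}^c,\qquad u=k_t/n,\qquad v=k_{t'}/n.$$

Each $\Phi(X_i^{\xi_i})$ is a fixed vector plus $\xi_iV_i$. Hence $F(t',t)=-F(t,t')$ is a multilinear polynomial $\varphi(\xi)$ of degree two. Its quadratic part is $\sum_{i\ne j}m_{ij}\Gamma_{ij}\xi_i\xi_j$, where
$$m_{ij}=v(1-v)(\mathbf 1_I(i)-u)(\mathbf 1_I(j)-u)-u(1-u)(\mathbf 1_{I\cup J}(i)-v)(\mathbf 1_{I\cup J}(j)-v).$$
For $i\in J$, this gives
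$$m_{ij}=-u(1-u)(1-v)\quad\text{if }j\in I,\qquad m_{ij}=uv(1-v)\quad\text{if }j\in I'.$$
Let $W_{ij}=|m_{ij}|\,\Gamma_{ij}\mathbf 1_{\{i\in J,\,j\notin J\}}$.

Given the times, the four terms of $\Sigma$ that involve $\{t,t'\}$ add up to
$$\varphi(\beta\mathbf 1_I)+\varphi(\beta\mathbf 1_{J\cup I'})-\varphi(\beta\mathbf 1_{I\cup J})-\varphi(\beta\mathbf 1_{I'})=2\langle\beta,W\beta\rangle.\tag{10}$$
Indeed, the constant terms, the linear terms, and the quadratic terms inside each of the three blocks all cancel.

If the signs have means $\mu_i\in[-1/2,1/2]$, then
$$\operatorname{Var}\varphi(\xi)=\sum_i(1-\mu_i^2)\big(\partial_i\varphi(\mu)\big)^2+\sum_{i<j}(1-\mu_i^2)(1-\mu_j^2)(2m_{ij}\Gamma_{ij})^2.$$
For $i\in J$, we also have $\partial_i\varphi(\beta\mathbf 1_{I'})-\partial_i\varphi(\beta\mathbf 1_I)=2(W\beta)_i$. So $\|W\beta\|^2+\|W\|_F^2$ is at most $C$ times the sum of the conditional variances of $\varphi$ in experiments $(t,-)$ and $(t',+)$. Averaging over the times gives
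$$E\big(\|W\beta\|^2+\|W\|_F^2\big)\le C\nu^2.\tag{11}$$

Let $\bar W$ be the sum, over $t<t'$ in $\mathcal G$, of the averages of $W$ over the times. Then $\bar W_{ij}=\omega_j\Gamma_{ij}\mathbf 1_B(i)$, with deterministic weights $\omega_j\in[c,C]$. By symmetry, $\omega_j$ is constant on each of the three sets $\{j\le k_0\}$, $B$ and $\{j>k_0+l\}$.

From (11), Jensen's inequality, (9) and (10), we get
$$\|\bar W\beta\|_B+N_B\le C\nu\le C'\langle\beta,\bar W\beta\rangle_B.\tag{12}$$
Since $\nu>0$, the matrix $\bar W$ is nonzero, so $N_B>0$.

**Step 5: removing the weights.** The pool is now random again. For a fixed $i\in B$, the variables $\Gamma_{ij}\beta_j$, $j\ne i$, are exchangeable. Apply (A3) to their sums over the three sets above, and take a union bound over $i$.

The number $\bar\omega=(n-1)^{-1}\sum_{j\ne i}\omega_j$ lies in $[c,C]$ and is the same for all $i\in B$. With probability at least $1-3/n$, we thus have
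$$\|\bar W\beta-\bar\omega\,\Gamma\beta\|_B\le C\ln n\,\|\beta\|_\infty N_B.$$
Insert this into (12), and use (5) together with $1\le\|\theta\|\sqrt l$. This gives (6). ∎

#### Proof of Lemma 2

We may assume that $m\le\zeta n/8$. Let $B$ be the window of length $l=\lceil m/\zeta\rceil$, and let $b=\sqrt{\rho/n}$.

The $n\times T$ matrix with columns $\beta^{be_j}$ has independent centered entries, with fourth moments at most $Cb^4$. By (A2), Lemma 1 and Markov's inequality, for $\alpha$ small there is a pool in $\Omega_0$ with two properties. This matrix has operator norm at most $Cb\sqrt n$, and the conclusion of Lemma 1 holds for at least half of the vectors $be_j$.

The first property gives $\sum_j\|\Gamma\beta^{be_j}\|_B^2\le Cb^2nN_B^2$. Hence one of these vectors also satisfies $\|\Gamma\beta^{be_j}\|_B\le Cb\sqrt{n/T}\,N_B$. For this vector, (6) and (5) yield
$$N_B\le Cb^2\sqrt l\,\big(\sqrt{n/T}+(\ln n)^2\big)N_B\le Cb^2\sqrt{nl/T}\;N_B.$$
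As $N_B>0$, we get $l\ge cnT/\rho^2$. Finally, $l\le2m/\zeta$ by (4). ∎

#### Proof of Lemma 3

Suppose that both inequalities hold. The constants $C$ below do not depend on $\lambda$. Set
$$a^2=\rho'/n,\qquad b^2=\rho/n,\qquad x^2=b^2\sqrt{U/T},$$
so that $a^2\le U/n\le x^2\le b^2\le n^{-\kappa}$.

Let $D=\lceil4/\kappa\rceil$, $q=D+1$ and $\Lambda=\lceil n^{\kappa/4}\rceil$. Define
$$l_1=\lceil\lambda/x^2\rceil,\qquad l_q=\big\lceil\lambda n(1\wedge U/\rho'^2)\big\rceil.$$
Then $l_1\le\lceil\lambda n/U\rceil\le l_q\le n/4$. For $1<r<q$, let $l_r=(\Lambda^{r-1}l_1)\wedge l_q$. We obtain nested windows $B_1\subset\dots\subset B_q$, whose lengths satisfy $l_{r+1}\le\Lambda l_r$. Write $N=N_{B_q}$.

By assumption, $ae_1$ is located within $\zeta l_q$. Also, $ye_1+be_j$ is located within $\zeta l_1$ for all $0\le y\le x$ and $2\le j\le T$. By (4), $l_1\ge b^{-2}\ge n^\kappa$. The ceilings therefore cost at most a factor of two, and
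$$b^2l_1/T\le x^2l_1\le2\lambda,\qquad a^4l_q\le2\lambda U/n.\tag{13}$$

**Step 1: choice of the pool.** Let $\mathcal Y=\{x/D,2x/D,\dots,x\}$, and use the convention $0/0=0$. We claim that some pool in $\Omega_0$ has the following four properties.

(a) The conclusion of Lemma 1 holds for $ae_1$ on $B_q$. For each $y\in\mathcal Y$ and each $r$, it holds for $ye_1+be_j$ on $B_r$ for at least half of the indices $j\in\{2,\dots,T\}$.

(b) For each $r$, we have $N_{B_r}^2/l_r\le CN^2/l_q$.

(c) For each $y\in\mathcal Y$, the vector $h=\Gamma\beta^{ye_1}$ satisfies
$$\sum_{i\in B_r}\Big(1\wedge\frac{h_i^2}{\|h\|_{B_p}^2}\Big)\le C\,\frac{l_r}{l_p}\qquad\text{for all }p\le r.$$

(d) For $B=B_1,\dots,B_q$ and for $B=\{1,\dots,n\}$, the two matrices $\big(f_{be_j}(X_i^\pm)-1\big)_{i\in B,\,2\le j\le T}$ have operator norm at most $Cb(\sqrt{\#B}+\sqrt T)$.

By Lemma 1 and Markov's inequality, (a) fails with probability at most $C\alpha+o(1)$.

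For (b), the norms of the rows of $\Gamma$ are exchangeable, so $E[N_{B_r}^2/N^2]\le l_r/l_q$.

For (c), the terms with $i\in B_p$ add up to at most one. Any other term is at most $2h_i^2/\|h\|^2_{B_p\cup\{i\}}$. Its expectation is at most $2/(l_p+1)$, since the coordinates of $h$ are exchangeable.

For (d), the expected norms are bounded by (A2).

The number of conditions depends only on $\kappa$. Markov's inequality, with $C$ large and $\alpha$ small, proves the claim. We fix such a pool, and the rest of the proof is deterministic.

**Step 2: large and small entries.** Fix $y\in\mathcal Y$, and set
$$h=\Gamma\beta^{ye_1},\qquad H=\max_r\|h\|_{B_r}/l_r.$$
Write $h=h'+h''$, where $h'$ keeps the entries with $|h_i|\le\|h\|_{B_1}$.

If $i\in B_r$ and $h_i''\ne0$, then $\|h\|_{B_p}<|h_i|\le\|h\|_{B_{p+1}}$ for some $p<r$. For a given $p$, there are at most $Cl_r/l_p$ such indices by (c), and each has $|h_i|\le\Lambda l_pH$. Together with (c) for $p=1$, this gives
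$$\|h'\|_{B_r}\le C\sqrt{l_1l_r}\,H,\qquad\sum_{i\in B_r}|h_i''|\le C\Lambda l_rH.\tag{14}$$
Since $\Lambda\ln n\le\sqrt{l_1}$, it follows from (5) and (14) that
$$|\langle\beta^{ze_1},h\rangle_{B_r}|\le Cz\sqrt{l_1}\;l_rH\qquad\text{for }0\le z\le x.\tag{15}$$

**Step 3: the high frequencies bound $H$.** Let $\gamma^j=\beta^{ye_1+be_j}-\beta^{ye_1}$, that is,
$$\gamma_i^j=f_{ye_1}(X_i^+)\big(f_{be_j}(X_i^+)-1\big)-f_{ye_1}(X_i^-)\big(f_{be_j}(X_i^-)-1\big).$$
As $f_{ye_1}(X_i^\pm)\le2$, the matrix $(\gamma_i^j)$ also satisfies the bounds in (d). By (5), $\|\gamma^j\|_\infty\le Cb\ln n$.

Let $\operatorname{Av}$ denote the average over $j\in\{2,\dots,T\}$. The Cauchy–Schwarz inequality, (d) and (14) give
$$\operatorname{Av}\|\Gamma\gamma^j\|_{B_r}\le Cb\sqrt{n/T}\;N_{B_r},$$
$$\operatorname{Av}|\langle\gamma^j,h\rangle_{B_r}|\le Cb\big(\sqrt{l_r/T}+1\big)\sqrt{l_1l_r}\,H+Cb\Lambda\ln n\;l_rH\le\big(C\sqrt\lambda+o(1)\big)l_rH.$$
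The last inequality uses (13) and $b\Lambda\ln n=o(1)$.

Now apply (6) to $\theta=ye_1+be_j$, for which $\Gamma\beta^\theta=h+\Gamma\gamma^j$. We have $\|\beta^\theta\|_{B_r}\le Cb\sqrt{l_r}$ and $1\le b\sqrt{l_r}$. So, for the indices $j$ given by (a),
$$\|h\|_{B_r}\le C|\langle\beta^{ye_1},h\rangle_{B_r}|+C|\langle\gamma^j,h\rangle_{B_r}|+Cb\sqrt{l_r}\,\|\Gamma\gamma^j\|_{B_r}+Cb^2\sqrt{l_r}\,(\ln n)^2N_{B_r}.$$
By (15) and (13), the first term is at most $C\sqrt\lambda\,l_rH$. Averaging over these indices costs at most a factor of two compared with $\operatorname{Av}$. Dividing by $l_r$, and using (b) and $(\ln n)^2\le\sqrt{n/T}$, we get
$$\frac{\|h\|_{B_r}}{l_r}\le\big(C\sqrt\lambda+o(1)\big)H+Cb^2\sqrt{\frac n{Tl_q}}\;N.$$

Take the maximum over $r$. For $\lambda$ small, this yields $H\le Cb^2\sqrt{n/(Tl_q)}\,N$. Then (15), with $z=a$ and $r=q$, gives
$$|\langle\beta^{ae_1},\Gamma\beta^{ye_1}\rangle_{B_q}|\le Cab^2\sqrt{l_1l_qn/T}\;N\qquad\text{for all }y\in\mathcal Y.\tag{16}$$

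**Step 4: interpolation.** The function $y\mapsto\beta_i^{ye_1}$ vanishes at $0$. On $\Omega_0$, its derivative of order $D+1$ is bounded by $C(\ln n)^{D+1}$ on $[0,x]$. Lagrange interpolation at the nodes $\{0\}\cup\mathcal Y$, evaluated at $a\le x$, gives
$$\beta^{ae_1}=\sum_{y\in\mathcal Y}c_y\beta^{ye_1}+\varrho,\qquad|c_y|\le C\frac ax,\qquad\|\varrho\|_\infty\le C(x\ln n)^{D+1}=o(1/n).$$
The remainder contributes at most $\|\beta^{ae_1}\|_{B_q}\,N\,\|\varrho\|=o(1)N$. By (16), (13) and $b^2/x^2=\sqrt{T/U}$,
$$|\langle\beta^{ae_1},\Gamma\beta^{ae_1}\rangle_{B_q}|\le C\big(a^2\sqrt{l_q}\big)\big(x\sqrt{l_1}\big)\frac{b^2}{x^2}\sqrt{\frac nT}\;N+o(1)N\le\big(C\lambda+o(1)\big)N.$$

Finally, $a^2\sqrt{l_q}\,(\ln n)^2=o(1)$ by (13). So (6), for $ae_1$ on $B_q$, gives $N\le(C\lambda+o(1))N$. Since $N>0$, this is a contradiction when $\lambda$ is small. ∎

#### End of the proof of Theorem 1

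By (4) and Lemma 2, throughout the range (1),
$$\operatorname{err}(T,\rho)\ge c\Big(1\wedge\Big(\frac1\rho+\frac T{\rho^2}\Big)\Big).\tag{17}$$
Let $U$ be the largest power of two in $[1,n^{1-\kappa}]$ such that
$$\operatorname{err}(1,\rho')>\lambda\zeta\,(1\wedge U/\rho'^2)\qquad\text{for all }\rho'\in[1,U].\tag{18}$$
It exists, since $\operatorname{err}(1,1)\ge1/10$ by (4). Two terms of $\Psi_U$ are missing from (17).

*The term $U/\rho^2$.* If $\rho>U$, it is smaller than $1/\rho$. If $\rho\le U$, we use (18) and the inclusion $\mathcal P(1,\rho)\subset\mathcal P(T,\rho)$.

*The term $\sqrt{T/U}/\rho$.* If $T<2U$ or $\rho<\sqrt{2TU}$, it is at most $\sqrt2\,(1/\rho+T/\rho^2)$. Otherwise $2U\le n^{1-\kappa}$, so (18) fails for $2U$. Lemma 3, applied with $2U$, then gives $\operatorname{err}(T,\rho)>\lambda\zeta\sqrt{T/(2U)}/\rho$.

Hence $\operatorname{err}(T,\rho)\ge c(1\wedge\Psi_U(T,\rho))$. The theorem follows from the definition of $\operatorname{err}$, after decreasing $c$. ∎

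### 4.3 Proof of Corollary 1

For any weights $w_j\le1$,
$$\psi\le\frac1{n\sum_jw_j\delta_j^2}+\frac{\sum_jw_j^2}{\big(n\sum_jw_j\delta_j^2\big)^2}.\tag{19}$$
For the weights of the corollary, $\sum_jw_j^2\le CU\ln n$. On $\mathcal P(T,\rho)$, we have $n\sum_jw_j\delta_j^2\ge\rho\,(1\wedge U/T)^{1/2}$. Thus $\psi\le C\ln n\;\Psi_U(T,\rho)$.

By Proposition 1 and the trivial bound $\mathcal R\le1$,
$$\mathcal R(\Phi_w;T,\rho)\le C\ln n\,(\ln\ln n)^2\big(1\wedge\Psi_U(T,\rho)\big).$$
Theorem 1 gives $\mathcal R(\Phi;T,\rho)\ge c^2(1\wedge\Psi_U(T,\rho))$. ∎

### 4.4 Proof of Theorem 2

We use the relations $T_s/n=8L^2T_s^{-2s}$, $K^3T_*=T_{s_1}$ and $K\le T_*$.

(i) Let $T=\lfloor16^{-1/(2s_1)}T_{s_1}\rfloor$, so that $T\ge cT_{s_1}$. On both $\mathcal P(T,T_{s_1})$ and $\mathcal P(1,T_*)$,
$$\|\theta^\pm\|^2\le16L^2T_{s_1}^{-2s_1}\le L^2T^{-2s_1}\le L^2.$$
Therefore $\mathcal P(T,T_{s_1})\subset\mathcal C_{s_1}$ and $\mathcal P(1,T_*)\subset\mathcal C_{s_2}$. Let $U$ be given by Theorem 1.

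If $U\le KT_*$, the first inclusion gives $\mathcal L_{s_1}\ge c\sqrt{T_{s_1}/U}\ge cK$.

If $U>KT_*$, the second gives $\mathcal L_{s_2}\ge c\,(T_*\wedge U/T_*)\ge cK$.

(ii) Take a parameter in $\mathcal C_s$ with $s_1\le s\le s_2$, and let $\rho=n\Delta^2\ge T_s$. Then
$$\sum_{j>T_s}\delta_j^2\le4L^2T_s^{-2s}\le\Delta^2/2.\tag{20}$$
Let $\bar w=(1\wedge T_*/T_s)^{1/3}$, which is at least $1/K$. We have
$$n\sum_jw_j\delta_j^2\ge\bar w\rho/2,\qquad\sum_jw_j^2\le3T_*^{2/3}T_{s_1}^{1/3}=3KT_*.$$

If $\rho\ge T_*$, then $\rho\bar w^2\ge(T_*\vee T_s)\bar w^2\ge T_*$. So (19) gives $\psi\le14K/\rho$, and we apply Proposition 1.

If $\rho<T_*$, then $T_*=T_{s_1}^{1/4}=K$, and $\rho\,E|\hat\tau-\tau|\le\rho\le K$.

When $T_{s_2}\ge T_{s_1}^{1/4}\ln n$, only the first case occurs, and $\psi\le14K/T_*\le14(\ln n)^{-4/3}$. The first bound of Proposition 1 then applies. ∎

### 4.5 Proof of Proposition 2

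Take a parameter in $\mathcal C_s$ and let $\rho=n\Delta^2\ge n^\kappa$. By (3), $Z\sim\mathcal N(\sqrt{\omega n}\,\delta,I_d)$ for some $\omega\in[\varepsilon^2/2,1]$.

For $T\ge\rho$, (20) shows that $\sum_{j\le T\wedge d}(Z_j^2-1)$ has mean in $[\varepsilon^2\rho/4,\rho]$ and variance at most $6T$. Apply Chebyshev's inequality to the power of two in $[\rho,2\rho)$, and to all those above $32\rho/\varepsilon^2$. This gives
$$P\big(\hat T\notin[\rho,32\rho/\varepsilon^2]\big)\le C/\rho.$$

This interval contains a bounded number of powers of two. For each of them, (19) gives $\psi\le C/\rho$, so $E|\hat\tau(T)-\tau|\le C/\rho$ by Proposition 1. Summing these bounds proves the claim. ∎

## 5 Appendix: moment and concentration inequalities

**(A1) Hypercontractivity** (O'Donnell, 2014, Chapters 10 and 11). A polynomial $F$ of degree at most two in jointly Gaussian variables satisfies $\|F\|_p\le(p-1)\|F\|_2$ for $p\ge2$.

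Now consider independent variables with finitely many values, each value having probability at least $p_0$. If $F$ is a sum of functions of at most $D$ of them, then $\|F\|_4\le(3/\sqrt{p_0})^{D/2}\|F\|_2$. By Hölder's inequality, $\|F\|_1\ge c(D,p_0)\|F\|_2$.

**(A2) Random matrices** (Latała, 2005). An $m\times m'$ matrix with independent centered entries, whose fourth moments are at most $b^4$, has expected operator norm at most $Cb(\sqrt m+\sqrt{m'})$.

**(A3) Sampling without replacement.** Let $x\in\mathbb R^m$, and let $I$ be a uniform random subset of $\{1,\dots,m\}$ of given size. Then
$$P\Big(\Big|\sum_{j\in I}x_j-\frac{\#I}m\sum_jx_j\Big|>C\|x\|\ln n\Big)\le n^{-2}.$$
For sampling with replacement, this follows from Bernstein's bound on the Laplace transform: the variance is at most $\|x\|^2$ and the centered terms are bounded by $2\|x\|$. Theorem 4 of Hoeffding (1963) transfers that bound to sampling without replacement.

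**Lemma 4 (maximal inequality).** *Let $u_1,\dots,u_m$ be independent and uniform on $[0,1]$. For real coefficients $g_i$ and $g_{ij}=g_{ji}$, let*
$$G_x=\sum_ig_i\mathbf 1_{\{u_i\le x\}}+\sum_{i<j}g_{ij}\mathbf 1_{\{u_i\le x\}}\mathbf 1_{\{u_j\le x\}}.$$
*There is an absolute constant $C$ such that, for $z\le1/2$,*
$$E\sup_{x\le z}G_x^2\le Cz\,\big(EG_{1/4}^2+EG_{1/2}^2\big).$$

*Proof.* The processes $M_i(x)=(\mathbf 1_{\{u_i\le x\}}-x)/(1-x)$ are independent centered martingales, with variance $x/(1-x)$. Let $a_1=\sum_ig_i$, $a_2=\sum_{i<j}g_{ij}$ and $g_i'=\sum_{j\ne i}g_{ij}$. Then
$$G_x=a_1x+a_2x^2+(1-x)\sum_i(g_i+xg_i')M_i(x)+(1-x)^2\sum_{i<j}g_{ij}M_i(x)M_j(x).$$
By orthogonality,
$$EG_x^2=(a_1x+a_2x^2)^2+x(1-x)\sum_i(g_i+xg_i')^2+x^2(1-x)^2\sum_{i<j}g_{ij}^2.$$
Taking $x=1/4$ and $x=1/2$ shows that each of $a_1^2$, $a_2^2$, $\sum g_i^2$, $\sum g_i'^2$ and $\sum g_{ij}^2$ is at most $C(EG_{1/4}^2+EG_{1/2}^2)$. We conclude by applying Doob's inequality on $[0,z]$ to the martingales $\sum g_iM_i$, $\sum g_i'M_i$ and $\sum g_{ij}M_iM_j$. ∎

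## References

- Arlot, S., Celisse, A. and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. *J. Mach. Learn. Res.* 20.
- Aue, A., Rice, G. and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. B* 80.
- Balasubramanian, K., Li, T. and Yuan, M. (2021). On the optimality of kernel-embedding based goodness-of-fit tests. *J. Mach. Learn. Res.* 22.
- Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. COLT*.
- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley.
- de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.
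- Fischer, A. and Picard, D. (2018). Convergence rates for smooth $k$-means change-point detection. arXiv:1802.07617.
- Fischer, A. and Picard, D. (2020). On change-point estimation under Sobolev sparsity. *Electron. J. Stat.* 14, 1648–1689.
- Garreau, D. and Arlot, S. (2018). Consistent change-point detection with kernels. *Electron. J. Stat.* 12.
- Hagrass, O., Sriperumbudur, B. K. and Li, B. (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.* 52.
- Harchaoui, Z. and Cappé, O. (2007). Retrospective multiple change-point estimation with kernels. *IEEE Workshop on Statistical Signal Processing*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Kirch, C., Ranošová, H. and Wendler, M. (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.
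- Korostelev, A. and Lepski, O. (2008). On a multi-channel change-point problem. *Math. Methods Statist.* 17.
- Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.
- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. B* 80.
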